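# The approximation threshold of the locomotive fleet fueling problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well the locomotive fleet fueling problem of Raviv and Kaspi can be approximated in polynomial time. Let Δ be the largest number of scheduled stops at one yard. For their basic model, with daily truck capacities, delay costs and yard-dependent prices, we give a deterministic algorithm with ratio $\ln\Delta+O((\ln\ln\Delta)^2)$ for $\Delta\ge3$. The logarithmic factor multiplies only the contracting and delay costs of an optimal plan, while its fuel cost is multiplied by $1+\varepsilon$. Unless P = NP, the leading term $\ln\Delta$ is best possible, even for one locomotive.

**Keywords:** Railway application, approximation algorithms, linear programming

## 1. Introduction

A railway that buys diesel from contracted tanker trucks must choose the number of trucks at each yard and the purchases of each locomotive along a fixed itinerary. It pays for the trucks, for the fuel, and for the delay caused by each purchase. The decisions are coupled because a truck is paid for once, serves many locomotives, and has a limited output on each day.

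Nourbakhsh and Ouyang [7] applied Lagrangian relaxation to a model of this kind. Raviv and Kaspi [8] formulated the version studied here and strengthened it with valid inequalities. Further integer programming methods were given by Kumar and Bierlaire [6], and metaheuristics by Schindl and Zufferey [9]. We know of no previous worst-case approximation guarantee for the full model.

Proposition 1 of [8] states that the problem is strongly NP-hard and APX-complete. Its proof, a reduction from vertex cover, establishes hardness but does not address membership in APX.

The closest guarantees concern pure covering problems. With no delay costs, no fuel costs and non-binding truck capacities, the problem becomes one of covering points on a line by unions of at most Δ intervals. Chekuri and Inamdar [2] obtain an $O(\log\Delta)$ ratio for this covering problem and note its logarithmic hardness. Chekuri and Quanrud [3] obtain the ratio $\ln\Delta_0+\ln\ln\Delta_0+O(1)$ for covering integer programs with at most $\Delta_0$ nonzeros per column. The fueling model has neither form: it has fixed charges at two levels, and continuous purchases that compete for daily capacity.

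The main contribution of this paper is to show that the approximation threshold of the fueling model is $(1+o(1))\ln\Delta$, assuming P ≠ NP. Under that assumption the unrestricted problem is therefore not in APX. We prove that it is APX-complete when Δ is bounded by any constant of at least two. Our guarantee treats fixed and variable costs separately, as Young's [12] does for uncapacitated facility location.

The algorithm uses randomized rounding with alteration, following Srinivasan [10] and [3]. Two steps make this method work here. First, each gallon is shared among many sampled purchases, so truck capacities do not affect the leading term. Second, the itineraries are cut into blocks that can be repaired cheaply, so the ratio does not depend on their lengths.

Section 2 states the model and the results and proves the lower bounds. Section 3 builds a stronger relaxation, which is rounded in Section 4. Section 5 treats extensions of the model.

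## 2. Notation and mathematical formulation

We use the model of [8]. Locomotives are indexed by $i$, yards by $k$ and days by $d$. The $j$th stop of locomotive $i$ is written $(i,j)$, or simply $s$.

**Parameters**

| Symbol | Meaning |
|---|---|
| $N_i$, $N$ | Number of stops of locomotive $i$, and $N=\sum_iN_i$ |
| $LT_i$, $v_{i,1}$ | Its tank size and initial fuel |
| $FC_{i,j}$ | Fuel burned on the leg following stop $(i,j)$ |
| $yard(s)$, $day(s)$, $D_s$ | Yard, day and delay cost of stop $s$ |
| $CC_k$, $TT_k$ | Cost and daily capacity of one truck at yard $k$ |
| $P_k$ | Price of a gallon at yard $k$ |
| Δ | $\max_k \lvert\{s: yard(s)=k\}\rvert$ |

**Decision variables**

| Symbol | Meaning |
|---|---|
| $y_k$ | Number of trucks at yard $k$ |
| $x_s$, $f_s$ | Indicator and amount of a purchase at stop $s$ |
| $v_{i,j}$ | Fuel on arrival at stop $(i,j)$, for $j\ge2$ |

The problem is

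$$\text{minimize }\ \sum_k CC_k\,y_k+\sum_s D_sx_s+\sum_sP_{yard(s)}f_s \tag{1}$$

subject to

$$v_{i,j+1}=v_{i,j}+f_{i,j}-FC_{i,j}\qquad\forall i,\ j<N_i \tag{2}$$

$$v_{i,j}+f_{i,j}\le LT_i\qquad\forall i,j \tag{3}$$

$$f_{i,j}\le LT_i\,x_{i,j}\qquad\forall i,j \tag{4}$$

$$\sum_{s:\ yard(s)=k,\ day(s)=d}f_s\le TT_k\,y_k\qquad\forall k,d \tag{5}$$

$$y_k\in\mathbb Z_{\ge0},\qquad x_s\in\{0,1\},\qquad f_s,v_s\ge0. \tag{6}$$

Throughout, the data are nonnegative rationals, $LT_i$ and $TT_k$ are positive, and stops are listed chronologically, so $day(i,j)$ is nondecreasing in $j$. A *plan* is a feasible solution. For a plan $S$, let $\mathrm{Fix}(S)$ be the total of the first two sums in (1), and let $\mathrm{Fuel}(S)$ be the third.

**Proposition 1:** Given a feasible instance and a rational $\varepsilon\in(0,1]$, put
$$h=\max\{\lceil 9/\varepsilon\rceil,\lceil\log_2\Delta\rceil\}.$$
A deterministic algorithm, polynomial in the input size and $1/\varepsilon$, finds a plan whose cost is at most
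$$\big(\ln\Delta+O(\ln^2h)\big)\,\mathrm{Fix}(S)+(1+\varepsilon)\,\mathrm{Fuel}(S)$$
for every plan $S$. The implied constant is absolute. In particular, $\varepsilon=1$ gives the ratio $\ln\Delta+O((\ln\ln\Delta)^2)$ for $\Delta\ge3$.

The proof occupies Sections 3 and 4. We first show that the leading term cannot be reduced.

**Proposition 2:**

(a) There is a constant γ such that, for every sufficiently large fixed $B$, no polynomial algorithm has ratio $\ln B-\gamma\ln\ln B$ on instances with $\Delta\le B$, unless P = NP. This holds even for one locomotive. Hence the unrestricted problem is not in APX unless P = NP.

(b) For every fixed $B\ge2$, the restriction to $\Delta\le B$ is APX-complete.

**Proof:** In both reductions contracting costs are 1, delay costs and prices are 0, and one truck has enough capacity for all possible purchases. A *private* yard is one with a single stop.

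(a) Trevisan [11] proved that set cover with sets of size at most $B$ cannot be approximated within $\ln B-O(\ln\ln B)$ unless P = NP. Take such an instance with elements $1,\dots,n$ and $M$ sets, and create a yard for each set.

Measure position by the fuel burned so far. One locomotive with a tank of size $4M$ starts full at position 0 and ends at position $3M(n+1)$, both times at a private yard. For each element $r$ it makes a group of stops at positions $3Mr,3Mr+1,\dots$, one at the yard of each set containing $r$. Thus $\Delta\le B$.

The stops immediately before and after a group are more than $4M$ apart. Every plan therefore buys fuel in each group, and its contracted yards include a set cover. Conversely, given a cover, fill the tank at one of its yards in each group. The gaps between the start, these purchases and the end are at most $4M$, so this gives a plan whose cost is at most the size of the cover.

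(b) Membership in APX follows from Proposition 1. For hardness we use vertex cover in cubic graphs, which is APX-hard [1]. Join a new vertex to all vertices of the graph, take an Euler tour, and delete the new vertex. This splits the original edges into trails, and each vertex occurs twice in total on these trails.

Create a yard for each vertex. For each trail $u_1,\dots,u_r$, create a locomotive that visits these yards and then a private yard. Each leg burns one gallon, the tank holds two, and the initial fuel is one. Then $\Delta=2$.

The locomotive reaches each $u_j$ with at most one gallon, so for $j<r$ it must buy at $u_j$ or $u_{j+1}$. The contracted yards thus include a vertex cover. Conversely, filling the tank at every visit to a vertex cover is feasible, since a stop outside the cover is either the first stop or follows a filling. ■

## 3. Strengthening the formulation

We first record where each gallon is bought, in the spirit of the facility location formulation of lot sizing [5].

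Let $a_{i,j}=\sum_{l<j}FC_{i,l}$. The gallons that locomotive $i$ must buy form the interval $G_i=(v_{i,1},a_{i,N_i}]$. Locomotives with empty $G_i$ buy nothing and are ignored. Different $G_i$ are regarded as lying on different lines, and $|J|$ denotes the length of an interval $J$. The **range** of a stop is
$$R_{i,j}=(a_{i,j},\,a_{i,j}+LT_i]\cap G_i .$$

**Lemma 1:** Fix a locomotive and omit its index.

(a) Let $\varphi_j:G\to[0,1]$ be step functions that sum to 1, with $\varphi_j=0$ outside $R_j$. Put $f_j=\int\varphi_j$ and define $v_j$ by (2). Then $v_j\ge0$ and (3) holds.

(b) For any plan, $G$ can be partitioned from left to right into possibly empty intervals $I_1,I_2,\dots$ with $I_j\subseteq R_j$ and $|I_j|\le f_j$.

**Proof:** (a) We have $v_j=v_1+\sum_{l<j}f_l-a_j$. Points of $G$ that do not exceed $a_j$ are supplied entirely by stops before $j$, which gives $v_j\ge0$. Stops up to and including $j$ supply only points of $(v_1,a_j+LT]$, which gives $v_j+f_j\le LT$.

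(b) By (2), the intervals $(a_j+v_j,\ a_j+v_j+f_j]$ are consecutive. They start at $v_1$ and cover $G$. Intersect them with $G$, and use (3) and $v_j\ge0$. ■

The endpoints of the ranges cut $G_i$ into at most $2N_i+1$ segments. Divide each segment into $hN$ equal half-open **cells**. A *run* is a nonempty union of consecutive cells.

**Lemma 2:** For any plan, each $G_i$ can be partitioned from left to right into sets $J_{i,1},\dots,J_{i,N_i}$, each empty or a run, with $J_s\subseteq R_s$ and $|J_s|\le(1+1/h)f_s$.

**Proof:** Consider a segment of length $r$, and let $r_j$ be the length of its intersection with $I_j$. If $r_j>0$, the whole segment lies in the range of stop $j$. Allow this stop at most $\lfloor (h+1)Nr_j/r\rfloor$ cells of the segment, of total length at most $(1+1/h)r_j$.

The allowances sum to at least $(h+1)N-N_i\ge hN$. All cells can therefore be handed out from left to right in stop order. Since the $I_j$ are ordered, the assignment is also ordered across segments. ■

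A **package** is a pair $\pi=(k,q)$ representing $q$ trucks at yard $k$, at cost $C_\pi=q\,CC_k$. Here $q\in\{1,2,4,\dots\}$ and $q\le\lceil\Gamma/TT_k\rceil$, where $\Gamma=\sum_{i,j}(LT_i+FC_{i,j})$ bounds the total purchases of any plan.

A **piece** $e$ of π consists of a stop $s$ at yard $k$ and a run $J_e\subseteq R_s$ with $|J_e|\le 8q\,TT_k$. It inherits the day, the delay cost $D_e$ and the price $P_e$ of its stop. Pieces of different packages are distinct. The *weight* of $e$ is
$$w_e=\left\lceil\frac{N\,|J_e|}{4q\,TT_k}\right\rceil .$$

A **pattern** for π and $i$ is a possibly empty set of pieces of π such that:

- they belong to distinct stops of locomotive $i$;
- their runs are disjoint and appear in stop order;
- their total weight on each day is at most $2N$.

Let $\mathcal P(\pi,i)$ be the set of these patterns, and put $D_p=\sum_{e\in p}D_e$.

The relaxation has a variable $z_\pi$ for each package and a variable $\xi_p$ for each member of each $\mathcal P(\pi,i)$. Write $\eta_e=\sum_{p\ni e}\xi_p$, and call the sum of $\eta_e$ over a set of pieces its *mass*. Put
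$$A=\sum_\pi C_\pi z_\pi+\sum_pD_p\xi_p,\qquad F=\sum_eP_e|J_e|\,\eta_e .$$

Let $m=\lceil\log_2(6h)\rceil$ and $K=8m$. Choose an integer λ with
$$0\le\lambda-\frac{\ln(16\Delta)+(K+2)\ln h}{1-3/h}\le2. \tag{7}$$
Since $h\ge9$, we have $1/(1-3/h)\le1+6/h$. Together with $h\ge\ln\Delta$, this gives $\lambda=\ln\Delta+O(\ln^2h)$.

The **pattern relaxation** is

$$\text{minimize }\ (\lambda+1)A+(1+7/h)F \tag{8}$$

subject to

$$\sum_{p\in\mathcal P(\pi,i)}\xi_p=z_\pi\qquad\forall\pi,i \tag{9}$$

$$\sum_{e\text{ of }\pi\text{ on day }d}w_e\eta_e\le2Nz_\pi\qquad\forall\pi,d \tag{10}$$

$$\sum_{e:\ J_e\supseteq c}\eta_e=1\qquad\text{for every cell }c \tag{11}$$

$$\xi\ge0,\qquad0\le z\le1. \tag{12}$$

**Lemma 3:** For every plan $S$, the optimum of (8)–(12) is at most $(\lambda+1)\mathrm{Fix}(S)+(1+\varepsilon)\mathrm{Fuel}(S)$. An optimal solution with polynomially many nonzero variables can be found in polynomial time.

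**Proof:** We may assume that $y_k\le\lceil\Gamma/TT_k\rceil$ in $S$. For each yard with $y_k\ge1$, let $q$ be the power of two with $q\le y_k<2q$, and set $z_{(k,q)}=1$. Make each nonempty $J_s$ of Lemma 2 a piece of the package chosen at its yard.

On one day, the pieces of this package have total length at most $2y_kTT_k\le4q\,TT_k$. There are at most $N$ of them, so their total weight is at most $2N$. Grouping them by locomotive gives patterns. Give these patterns the value 1 and all remaining variables the value 0.

This solution is feasible, with $A\le\mathrm{Fix}(S)$ and $F\le(1+1/h)\mathrm{Fuel}(S)$. The first claim follows from
$$(1+7/h)(1+1/h)\le1+9/h\le1+\varepsilon .$$

For the second claim, note that there are polynomially many packages, cells and pieces, and that only days on which a stop occurs matter. We represent $\mathcal P(\pi,i)$ by an acyclic network with one layer for each stop of $i$ at the yard of π. A node records the last cell used so far and the weight $\omega\in\{0,\dots,2N\}$ already used on the day of its stop. At the source nothing has been used.

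An arc either skips the stop, or selects one of its pieces $e$ that lies to the right of the recorded cell and satisfies $\omega+w_e\le2N$. The arc leads to the updated node of the next layer, with the weight reset to 0 if the day changes. Arcs from the last layer lead to a sink. If there are no layers, a single arc represents the empty pattern.

Because stops are chronological, source-to-sink paths correspond exactly to patterns. Replace (9) by a flow of value $z_\pi$ in this network, and let $\eta_e$ be the total flow on arcs selecting $e$. The result is an equivalent linear program of polynomial size. Path decomposition of an optimal flow gives ξ. ■

Fix such an optimal solution. Scan the cells of each $G_i$ from left to right and group them into **blocks**. Extend the current block $Q$ for as long as the pieces containing all of $Q$ have mass at least $1-1/h$. By (11), a single cell always qualifies.

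A piece $e$ of $\pi=(k,q)$ can be served by $8q$ trucks of its own, at total cost
$$\kappa_e=8C_\pi+D_e+P_e|J_e| .$$
The **reserve** of a block $Q$ is a set of pieces covering $Q$ with the least total κ-cost. Denote this cost by $\rho_Q$.

**Lemma 4:** The reserves can be computed in polynomial time, and
$$\sum_Q\rho_Q\le16h\Delta\,(A+F).$$

**Proof:** Let $E_Q$ be the set of pieces whose first or last cell lies in $Q$, and take a cell $c$ of $Q$. A piece that contains $c$ but is not in $E_Q$ contains all of $Q$ and the cell following $Q$. If $Q$ is the last block of its locomotive, there is no such piece. Otherwise these pieces have mass less than $1-1/h$, since $Q$ was not extended.

By (11), the values $h\eta_e$ for $e\in E_Q$ therefore form a fractional cover of the cells of $Q$. The covering matrix has consecutive ones in each column, so it is totally unimodular. Hence a reserve can be found by linear programming, and $\rho_Q\le h\sum_{e\in E_Q}\kappa_e\eta_e$.

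Each piece lies in at most two of the sets $E_Q$. By (9), the pieces of π at one stop have mass at most $z_\pi$, so all pieces of π have mass at most $\Delta z_\pi$. Thus
$$\sum_Q\rho_Q\le2h\Big(8\Delta\sum_\pi C_\pi z_\pi+\sum_eD_e\eta_e+F\Big).$$
Since $\sum_eD_e\eta_e=\sum_pD_p\xi_p$, the claim follows. ■

## 4. Rounding the strengthened formulation

Create $\lambda h$ **slots** for each package π with $z_\pi>0$. All random choices below are independent.

1. Make each slot σ of π *active* with probability $z_\pi/h$. For each slot and each locomotive $i$, draw a pattern $p(\sigma,i)\in\mathcal P(\pi,i)$, choosing $p$ with probability $\xi_p/z_\pi$.
2. Call a day *overloaded* in σ if the pieces drawn for σ on that day have total weight above $2Nm$. A drawn piece *survives* if its slot is active and its day is not overloaded in that slot.
3. Say that σ *hits* a block $Q$ if one of its surviving pieces contains $Q$. Such a piece is unique. Let $H_Q$ be the number of slots that hit $Q$. Call $Q$ *good* if $H_Q\ge K$, and *bad* otherwise.
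4. For each active slot of $(k,q)$, contract $q$ trucks at yard $k$. For each good block $Q$, let the stop of each hitting piece supply the fraction $1/H_Q$ of every point of $Q$.
5. For each bad block, contract the additional trucks of its reserve. Let each of its cells be supplied entirely by the stop of one reserve piece containing that cell.

Contributions to the same stop or yard are added, and $x_s=1$ exactly when $f_s>0$.

Let $P_\sigma$ be the price at the yard of slot σ, and let $C_\sigma$ be the cost of its package. Define $Z=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_{\sigma\text{ active}}\Big(C_\sigma+\sum_iD_{p(\sigma,i)}\Big),\qquad
Z_2=\sum_{Q\text{ good}}\frac{|Q|}{H_Q}\sum_{\sigma\text{ hits }Q}P_\sigma,\qquad
Z_3=\sum_{Q\text{ bad}}\rho_Q .$$

**Lemma 5:** Every outcome of the procedure is a plan of cost at most $Z$.

**Proof:** Each point of $G_i$ is supplied in full by stops whose ranges contain it. Lemma 1(a) gives (2), (3) and nonnegativity, and (4) follows.

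For (5), consider an active slot of $(k,q)$ and one day. Its surviving pieces on that day have total weight at most $2Nm$, and hence total length at most $8mq\,TT_k=Kq\,TT_k$. Each such piece $e$ supplies at most $|J_e|/K$ gallons. The $q$ trucks of the slot therefore suffice. Purchases in Step 5 have their own trucks.

Finally, $Z_1$ pays for the trucks and delays of Step 4, $Z_2$ pays for its fuel, and $Z_3$ pays for all of Step 5. ■

**Lemma 6:** $\mathbb E Z\le(\lambda+1)A+(1+7/h)F$.

**Proof:** Step 1 gives $\mathbb EZ_1=\lambda A$.

*Survival.* Fix a slot, a locomotive $i$ and a day $d$. Let $Y_{i'}$ be the weight drawn in this slot for locomotive $i'$ on day $d$, divided by $2N$. These variables are independent and lie in $[0,1]$. By (10), their means sum to at most 1.

Whatever pattern is drawn for $i$, an overload requires $\sum_{i'\ne i}Y_{i'}>m-1$. Since $2^t\le1+t$ on $[0,1]$, Markov's inequality bounds the probability of this event by
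$$2^{1-m}\prod_{i'\ne i}(1+\mathbb EY_{i'})\le2^{1-m}\exp(1)\le1/h. \tag{13}$$

*Hits.* Fix a block $Q$. Let $\eta(\pi,Q)\le1$ be the mass of the pieces of π that contain $Q$. Let $\theta_\sigma$ be the probability that a slot σ of π hits $Q$. A pattern has at most one piece containing $Q$, so (13) gives
$$\Big(1-\frac1h\Big)\frac{\eta(\pi,Q)}h\le\theta_\sigma\le\frac{\eta(\pi,Q)}h. \tag{14}$$
Different slots hit $Q$ independently. By (14) and the definition of a block,
$$\mu:=\sum_\sigma\theta_\sigma\ge\lambda(1-1/h)^2. \tag{15}$$

*Fuel.* Let $H'$ be the number of slots other than σ that hit $Q$. Then
$$\mathbb E\frac1{1+H'}=\int_0^1\prod_{\tau\ne\sigma}\big(1-\theta_\tau(1-t)\big)\,dt
\le\int_0^1\exp\big(-(\mu-\theta_\sigma)(1-t)\big)\,dt\le\frac1{\mu-\theta_\sigma}.$$
By (14) and (15), $\mu-\theta_\sigma\ge\lambda(1-2/h)-1/h\ge\lambda(1-3/h)$. The expected contribution of $Q$ to $Z_2$ is therefore at most
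$$\frac{|Q|\sum_\sigma P_\sigma\theta_\sigma}{\lambda(1-3/h)}
\le\Big(1+\frac6h\Big)\,|Q|\sum_{e:\ J_e\supseteq Q}P_e\eta_e .$$
The blocks contained in $J_e$ have total length at most $|J_e|$. Summing over blocks gives $\mathbb EZ_2\le(1+6/h)F$.

*Repairs.* Markov's inequality, (15) and (7) give
$$\Pr[H_Q<K]\le h^K\,\mathbb E\,h^{-H_Q}\le h^K\exp\big(-(1-1/h)\mu\big)
\le h^K\exp\big(-\lambda(1-3/h)\big)\le\frac1{16\Delta h^2}.$$
By Lemma 4, $\mathbb EZ_3\le(A+F)/h$. Adding the three bounds proves the lemma. ■

**Proof of Proposition 1:** By Lemmas 3, 5 and 6, it suffices to find an outcome with $Z\le\mathbb EZ$ deterministically. We use the method of conditional expectations.

Step 1 has polynomially many independent choices, each with polynomially many possible values. Suppose that some of them have been fixed. The remaining choices are still independent, and we compute the conditional expectation of $Z$ as follows.

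The expectation of $Z_1$ is immediate. For a slot σ and a block $Q$ of locomotive $i$, list the possible patterns $p(\sigma,i)$ that have a piece containing $Q$. For each one, we need the probability that the day of this piece is not overloaded. This is a tail probability of a sum of independent integers in $\{0,\dots,2N\}$, and convolution computes it exactly. Averaging over the patterns and multiplying by the probability that σ is active gives the conditional probability that σ hits $Q$.

Hits by different slots remain independent. Further convolutions give the distribution of $H_Q$ and, for each σ, that of the number of hits by the other slots. These distributions determine the expectations of $Z_2$ and $Z_3$. All numbers involved are rationals of polynomial length.

Fix the choices one at a time, each to a value that minimizes the conditional expectation. The resulting plan costs at most $(\lambda+1)\mathrm{Fix}(S)+(1+\varepsilon)\mathrm{Fuel}(S)$ for every plan $S$, and $\lambda+1=\ln\Delta+O(\ln^2h)$. ■

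## 5. Extensions

Raviv and Kaspi [8] describe four variants of the model.

- **Fixed refueling facilities** are yards with $CC_k=0$. They are already covered by Proposition 1.
- A **cyclic schedule** makes $v_{i,1}$ a variable and adds $v_{i,1}=v_{i,N_i}+f_{i,N_i}-FC_{i,N_i}$.
- **Special deliveries** add an amount $f^E_{i,j}\in[0,LT_i\,x^E_{i,j}]$ to the right side of (2), where $x^E_{i,j}$ is a nonnegative integer. Their cost is $D^Ex^E_{i,j}+P^Ef^E_{i,j}$. We count the first term in Fix and the second in Fuel.
- **Operational rules** place upper bounds on sums of the variables $x_s$ over given sets of stops.

**Proposition 3:** Proposition 1 holds for the cyclic model, and for the noncyclic model with special deliveries. With arbitrary operational rules, deciding feasibility is NP-hard.

**Proof:** *Cyclic schedules.* Fix a locomotive, omit its index, and let $T$ be its consumption per cycle. We may assume $T>0$. Put $G=(0,T]$. Replace stop $j$ by a copy $j^-$ at position $a_j-T$ and a copy $j^+$ at position $a_j$. List all minus copies before all plus copies, and define ranges from these positions as before. Treat the minus and plus copies of each day as different days. This doubles $N$ and Δ.

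For Lemma 1(a), repeat the supply functions with period $T$. The occurrence of stop $j$ at position $a_j+nT$, for $n\in\mathbb Z$, supplies the fraction $\varphi_{j^+}(t)$ of the point $t+nT$ and the fraction $\varphi_{j^-}(t)$ of the point $t+(n+1)T$. Every real point is then supplied in full from positions that precede it by at most $LT$. Define the fuel on arrival as the amount that earlier occurrences supply to points beyond the current position. These inventories are nonnegative and periodic, and they satisfy the balance and tank constraints.

For Lemma 1(b), subtract $\min_jv_j$ from all inventories. Purchases total $T$ per cycle, so now $v_1\le T$. The intervals $(a_j+v_j,\ a_j+v_j+f_j]$ partition $(v_1,v_1+T]$. Assign their parts in $(v_1,T]$ to the plus copies. Shift their parts in $(T,T+v_1]$ by $-T$ and assign them to the minus copies. This gives an ordered partition of $G$ that respects the ranges and splits each $f_j$ between two copies. At most one stop uses both of its copies.

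To charge that stop only once, let a pattern optionally mark one original stop. In $D_p$, the delay cost of the marked stop is counted once, in place of the delay costs of its pieces. Lemma 3 then holds, using one copy of the network for each choice of mark. Lemma 4 holds because $\sum_eD_e\eta_e\le2\sum_pD_p\xi_p$.

Finally, take $K=16m$. Each copy of a day then uses at most half the capacity of a slot, so (5) holds when the copies are merged. The rest of the proof is unchanged, and λ is still $\ln\Delta+O(\ln^2h)$.

*Special deliveries.* Between stops $j$ and $j+1$, insert an artificial stop with zero delay cost, on the day of stop $j$. Give it a private yard with $CC=D^E$, $TT=LT$ and $P=P^E$. The trucks at this yard represent $x^E_j$, and Δ does not increase. Constraints (3) and (4) are not imposed at this stop. Its range is defined to be $(a_j,a_{j+1}+LT]\cap G$.

The proof of Lemma 1(a) still applies at every real stop. In Lemma 1(b), the artificial stop receives $(a_j+v_j+f_j,\ a_{j+1}+v_{j+1}]\cap G$, which lies in its range and has length at most $f^E_j$. The later arguments use the tank constraints only through Lemma 1, so they apply as before.

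*Operational rules.* Given a graph, create a locomotive for each vertex. It has four stops at private yards, legs of one gallon, a tank of three gallons, and two gallons initially. It must buy at one of its first three stops, and any one of them suffices. For each edge $\{u,u'\}$ and each $j\in\{1,2,3\}$, impose $x_{u,j}+x_{u',j}\le1$. The instance is feasible exactly when the graph is 3-colorable. ■

These are worst-case results. The constants in (7) are large, and the algorithm has not been tested computationally. The second-order term of the threshold remains open, between $-O(\ln\ln\Delta)$ and $O((\ln\ln\Delta)^2)$.

## References

[1] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, Theoretical Computer Science **237** (2000), pp. 123–134.

[2] C. Chekuri and T. Inamdar, Algorithms for intersection graphs of multiple intervals and pseudo disks, arXiv:1911.01374 (2019).

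[3] C. Chekuri and K. Quanrud, On approximating (sparse) covering integer programs, Proceedings of SODA (2019); arXiv:1807.11538.

[4] M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979. (NP-hardness of 3-colorability.)

[5] J. Krarup and O. Bilde, Plant location, set covering and economic lot size: an O(mn)-algorithm for structured problems, International Series of Numerical Mathematics **36** (1977), pp. 155–180.

[6] V.P. Kumar and M. Bierlaire, Optimizing fueling decisions for locomotives in railroad networks, Transportation Science **49** (2015), pp. 149–159.

[7] S.M. Nourbakhsh and Y. Ouyang, Optimal fueling strategies for locomotive fleets in railroad networks, Transportation Research Part B **44** (2010), pp. 1104–1114.

[8] T. Raviv and M. Kaspi, The locomotive fleet fueling problem, Operations Research Letters **40** (2012), pp. 39–45.

[9] D. Schindl and N. Zufferey, Solution methods for fuel supply of trains, INFOR **51** (2013), pp. 23–30.

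[10] A. Srinivasan, New approaches to covering and packing problems, Proceedings of SODA (2001), pp. 567–576.

[11] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, Proceedings of STOC (2001), pp. 453–461.

[12] N.E. Young, K-medians, facility location, and the Chernoff–Wald bound, Proceedings of SODA (2000), pp. 86–95.
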